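\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Relations Between Statistical Distances for Convex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every Csisz\'ar divergence between two densities $f,g$ is determined by the overlap function $t\mapsto\int\min(f,e^tg)$. We prove that for each $s\in[-1,0]$, the high-dimensional limits of overlap functions of $s$-concave pairs are exactly the log-concave overlap functions, and that this fails for $s<-1$. This identifies the closed joint range of the classical divergences over log-concave pairs of all dimensions, with or without isotropy. We also prove that if $\mu$ is $s$-concave with $-\frac12<s\le0$ and lies within total variation distance $1$ of a Gaussian measure, then its relative entropy is at most $C/(1+2s)$ times the squared Hellinger distance, with $C$ universal. This answers a question of Marsiglietti and Pandey.
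\end{abstract}

\section{Introduction}

Convexity often turns a one-sided inequality into a two-sided one. Borell's reverse H\"older inequalities \cite{Bor74} are a model case, and much of their use comes from the fact that their constants do not depend on the dimension. Meckes and Meckes \cite{MM} found reversals of this kind for distances between isotropic log-concave measures on $\R^n$. Marsiglietti and Pandey \cite{MP} carried them over to $s$-concave measures, which may have heavy tails. In both works the constants grow with $n$. This article asks which relations between statistical distances convexity enforces uniformly in the dimension.

Let $\mu,\nu$ be probability measures with densities $f,g$. For a convex function $\varphi\colon(0,\infty)\to\R$ with $\varphi(1)=0$, the Csisz\'ar divergence is
$$ D_\varphi(\mu\|\nu)=\int g\,\varphi(f/g), $$
where the integrand is defined by its limit when $f$ or $g$ vanishes. Examples are the total variation distance, the squared Hellinger distance and the relative entropy,
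$$ d_{TV}(\mu,\nu)=\int|f-g|,\qquad H^2(\mu,\nu)=\int(\sqrt f-\sqrt g)^2,\qquad D(\mu\|\nu)=\int f\log\frac fg. $$
The Tsallis divergences are also of this form, and the R\'enyi divergences $D_p=\frac1{p-1}\log\int f^pg^{1-p}$ are functions of them. We write $W_p$ for the $p$-th Wasserstein distance, and
$$ m=m(\mu,\nu)=\int\min(f,g)=1-\tfrac12d_{TV}(\mu,\nu). $$
Every $D_\varphi$ can be computed from the \emph{overlap function}
$$ B_{\mu,\nu}(t)=\int\min(f,e^tg),\qquad t\in\R. $$
Up to normalization, this is the Bayes risk of testing $\mu$ against $\nu$ with prior log-odds $t$. To find all inequalities between divergences on a class of measures, one therefore needs to find the overlap functions of that class.

For unrestricted measures, the possible Bayes risks are known (see \cite{RW}), and Harremo\"es and Vajda \cite{HV} described the joint range of any two divergences. Awan and Dong \cite{AD} characterized the testing problems formed by a symmetric log-concave law on the line and one of its translates. We are not aware of a published description for general convex measures.

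Our first result is such a description. For each $s\in[-1,0]$, the limits as $n\to\infty$ of overlap functions of $s$-concave pairs on $\R^n$ are exactly the overlap functions that are log-concave in $t$ (Theorem \ref{classif}). The answer is thus the same for Cauchy-type tails as for log-concave measures. The value $s=-1$ is the exact threshold, and at $s=-\infty$ no constraint is left. Moreover, each log-concave overlap function is reached by isotropic log-concave pairs whose Wasserstein distances all tend to zero (Theorem \ref{realize}). For log-concave pairs, neither isotropy nor closeness in $W_p$ adds any dimension-free inequality between the classical divergences (Corollary \ref{range}).

The description yields sharp inequalities. For log-concave pairs in any dimension, we obtain the optimal lower bound on every $D_\varphi$ in terms of $d_{TV}$, as well as the reverse Chernoff bound
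$$ m\le\inf_{0<p<1}\int f^{1-p}g^p\le m\log\frac em $$
(Theorem \ref{chernoff}). Without convexity, the best upper bound is $\sqrt{m(2-m)}$.

Our second result concerns the standard Gaussian measure $\gamma_n$ as a reference. For isotropic log-concave $\mu$, the relative entropy $D(\mu\|\gamma_n)$ is bounded in \cite{MM} by $n\,d_{TV}(\mu,\gamma_n)$, up to logarithmic factors in $n$ and $1/d_{TV}$ (see the correction in \cite{MP}). For isotropic $s$-concave $\mu$ with $s>-\frac12$, the bound of \cite{MP} involves a power of $d_{TV}$ whose exponent tends to $0$ as $s\to-\frac12$. The authors ask whether a rate can be obtained that does not degenerate in this way. We show that the rate is linear and that the dimension plays no role. If $\mu$ is $s$-concave with $-\frac12<s\le0$ and $d_{TV}(\mu,\gamma_n)\le1$, then
\begin{equation}\label{intro}
H^2(\mu,\gamma_n)\le D(\mu\|\gamma_n)\le\frac{C}{1+2s}H^2(\mu,\gamma_n)\le\frac{C}{1+2s}d_{TV}(\mu,\gamma_n),
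\end{equation}
with $C$ universal. The outer inequalities are classical, and isotropy is not needed. Theorem \ref{pinsker} gives the optimal order for every value of $d_{TV}$, and it allows any reference measure with a convex polynomial potential of degree $d$ when $s>-1/d$.

Section 2 contains the background and two propositions on likelihood ratios of convex measures. The main results are stated and proved in Section 3.

\section{Preliminaries on convex measures}

\subsection{Definition and tools}

A measure $\mu$ on $\R^n$ is $s$-concave if
$$ \mu((1-\lambda)K+\lambda K')\ge\big((1-\lambda)\mu(K)^s+\lambda\mu(K')^s\big)^{1/s} $$
for all $\lambda\in(0,1)$ and all compact sets $K,K'$ of positive measure. The cases $s=0$ (log-concave measures) and $s=-\infty$ (convex measures) are understood as limits. The class grows as $s$ decreases. \emph{Throughout, $s$-concave measures are assumed to have a Lebesgue density.} A probability measure is isotropic if it is centered and has identity covariance.

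For $s<0$ we put
$$ r=1/|s|,\qquad N=n+r. $$
We use the following classical facts.

\begin{lemma}[Borell \cite{Bor75}, Pr\'ekopa \cite{Pr}]\label{borell}
\leavevmode
\begin{enumerate}
\item[(a)] For $s<0$, a probability measure on $\R^n$ is $s$-concave if and only if it has a density equal to $V^{-N}$ on an open convex set $\Omega$ and to $0$ elsewhere, where $V$ is positive and convex. For $s=0$, the condition is that it has a log-concave density.
\item[(b)] For $r\ge1$, the measure $z^{r-1}\,dy\,dz$ on $\R^n\times(0,\infty)$ is $\frac1{n+r}$-concave.
\item[(c)] If $F(x,t)$ is log-concave, then so is $t\mapsto\int F(x,t)\,dx$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lov\'asz and Simonovits \cite{LS}]\label{local}
Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. Then there are $x_0,x_1\in\R^n$ and a nonzero affine function $\ell\colon[0,1]\to[0,\infty)$ such that
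$$ \int_0^1g_i((1-t)x_0+tx_1)\,\ell(t)^{n-1}\,dt>0,\qquad i=1,2. $$
\end{lemma}

\subsection{Concavity of the overlap function}

Every overlap function $B$ satisfies
\begin{equation}\label{trivial}
0\le B(t)\le\min(1,e^t),\qquad B\text{ is nondecreasing},\qquad e^{-t}B(t)\text{ is nonincreasing}.
\end{equation}
Hence $B$ is $1$-Lipschitz. Also, either $B\equiv0$, or $B$ is positive and $\log B$ is $1$-Lipschitz. For any $B$ satisfying \eqref{trivial}, set
\begin{equation}\label{repr}
D_\varphi[B]=\int_{(0,\infty)}\big(\min(1,u)-B(\log u)\big)\,\varphi''(du)\in[0,\infty].
\end{equation}
Then $D_\varphi(\mu\|\nu)=D_\varphi[B_{\mu,\nu}]$. This known representation (see \cite{LV}, \cite{RW}) follows from Taylor's formula for $\varphi$ at $1$ and the identities
\begin{equation}\label{hockey}
\int(f-ug)_+=1-B_{\mu,\nu}(\log u),\qquad\int(ug-f)_+=u-B_{\mu,\nu}(\log u).
\end{equation}

We call $\varphi$ \emph{tempered} if $\int\min(u,1/u)^q\,\varphi''(du)<\infty$ for some $q>0$. This covers $d_{TV}$, $H^2$, the relative entropy in both directions, and all Tsallis divergences. We call $D_\varphi$ \emph{bounded} if $\int\min(1,u)\,\varphi''(du)<\infty$. Finally, let
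$$ \B=\{B\colon\R\to[0,1]\ :\ B\text{ is log-concave and satisfies \eqref{trivial}}\}, $$
the zero function included.

In the next proposition, the concavity improves as the dimension grows. The proof uses the perspective of a convex function, a standard device that is applied to convex measures in \cite{FLM}, for example.

\begin{prop}\label{concave}
Let $\mu,\nu$ be $s$-concave probability measures on $\R^n$, and let $B=B_{\mu,\nu}$. If $s=0$, then $B\in\B$. If $-1\le s<0$, then $u\mapsto B(N\log u)^{1/N}$ is concave on $(0,\infty)$.
\end{prop}

\begin{proof}
For $s=0$, the function $\min(f(x),e^tg(x))$ is log-concave in $(x,t)$, so Lemma \ref{borell}(c) applies.

Let $-1\le s<0$, so that $r\ge1$. We may assume $B>0$. Write $f=V_1^{-N}$ and $g=V_2^{-N}$, with $V_1,V_2\colon\R^n\to(0,\infty]$ convex. The substitution $y=zx$ gives
$$ B(N\log u)=N\int_{\R^n}\int_0^\infty z^{N-1}1_{\{zV_1(x)\le1,\ zV_2(x)\le u\}}\,dz\,dx=N\int_{K_u}z^{r-1}\,dy\,dz, $$
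where
$$ K_u=\{(y,z):z>0,\ zV_1(y/z)\le1,\ zV_2(y/z)\le u\}. $$
The functions $zV_i(y/z)$ are jointly convex. Hence $K_{(1-\lambda)u+\lambda u'}\supset(1-\lambda)K_u+\lambda K_{u'}$, and Lemma \ref{borell}(b) completes the proof.
\end{proof}

\subsection{Tails of the likelihood ratio}

In this subsection $d\ge2$ is an integer, and $C$ denotes constants depending only on $d$. We show that, against a reference with a convex polynomial potential of degree $d$, the log-likelihood ratio of a convex measure has the upper tail of a polynomial of degree $d$.

For actual polynomials, such bounds were obtained by localization in \cite{CW} and \cite{NSV}, and for convex measures in \cite{BN} and \cite{F}. We follow that strategy. The log-likelihood ratio is not a polynomial, however, and the weight $\ell^{n-1}$ of Lemma \ref{local} has to be controlled uniformly in $n$. This is the purpose of the first lemma, whose constant does not depend on $k$.

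\begin{lemma}\label{growth}
Let $U=P-k\log\ell$ on an open interval $I$, where $P$ is a convex polynomial on $\R$ of degree at most $d$, $k\ge0$, and $\ell$ is affine and positive on $I$. Suppose that $\tau>0$, that $x_0\pm\tau\in I$, and that $U(x_0\pm\tau)\le U(x_0)+A$. Then, for $x\in I$ and $\rho=|x-x_0|/\tau$,
$$ U(x)\le U(x_0)+CA\Big(1+\rho^d+\rho^2\log_+\frac{\ell(x_0)}{\ell(x)}\Big). $$
\end{lemma}

\begin{proof}
We may assume that $x_0=0$, $\tau=1$ and $\ell(x)=1+bx$ with $|b|<1$. By convexity, $|U'(0)|\le A$. Write
$$ U(x)-U(0)-U'(0)x=Q(x)+kR(bx), $$
where $Q(x)=P(x)-P(0)-P'(0)x\ge0$ and $R(z)=z-\log(1+z)\ge0$. At $x=\pm1$ the left side is at most $2A$.

It follows that $0\le Q\le2A$ on $[-1,1]$. Since $Q$ has degree at most $d$, we get $Q(x)\le CA(1+|x|^d)$ on $\R$. It also follows that $kb^2/2\le kR(-|b|)\le2A$. To conclude, note that $R(z)\le z^2$ for $z\ge-\frac12$, and that $R(z)\le4z^2\log\frac1{1+z}$ for $-1<z<-\frac12$.
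\end{proof}

\begin{lemma}\label{needle}
Let $1\le r\le2d$. Let $X$ have a positive density $h$ on a bounded open interval $I$, with $h^{-1/(r+1)}$ convex. Let $L=\log h+U$, with $U$ of the form considered in Lemma \ref{growth}. Suppose that $\delta\in(0,1)$, $a\ge\log(e/\delta)$ and $\P(|L(X)|\le a)\ge\delta$. Then there is $C_0\ge1$, depending only on $d$, such that
$$ \P\big(L(X)>C_0\,a\,\delta^{-d}u\big)\le2(1-\delta)\,u^{-r/d},\qquad u\ge1. $$
\end{lemma}

\begin{proof}
Let $q\colon(0,1)\to I$ be the quantile function of $X$, and put $\eps=1-\delta$. We shall prove that
\begin{equation}\label{pointwise}
L(q(y))\le Ca\,\delta^{-d}\max(1,\eps/y)^{d/r},\qquad0<y\le\tfrac12.
\end{equation}
By reflection, the same bound then holds for $L(q(1-y))$, and the lemma follows.

Put $\theta=1+\frac1r\le2$ and $\psi=(h\circ q)^{1/\theta}$, so that $q'=\psi^{-\theta}$. As in \cite{Bob}, the function $\psi$ is concave. Indeed, with $v=h^{-1/(r+1)}$, it is locally Lipschitz and $\psi'=-r\,v'\circ q$ almost everywhere. Since $\psi$ is also positive, whenever $(c-b,c+b)\subset(0,1)$ we have
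\begin{equation}\label{window}
\Big(1-\frac{|z-c|}b\Big)\psi(c)\le\psi(z)\le2\psi(c),\qquad|z-c|<b.
\end{equation}

Fix $y\le\frac12$, and set
$$ w=\min\big(\tfrac12,\max(y,\eps)\big),\qquad\sigma=w\,\psi(w)^{-\theta},\qquad\kappa(z)=\frac{\psi(z)}{2\psi(w)}\quad(0<z<2w). $$
Then $y\le w$, and \eqref{window} gives $\min(z,2w-z)/(2w)\le\kappa(z)\le1$. For $\zeta$ between $z$ and $w$, concavity gives
$$ \psi(\zeta)\ge\psi(w)\max\big(\kappa(z),\,1-|\zeta-w|/w\big). $$
Integrating $q'$, we obtain for $0<z<2w$
\begin{equation}\label{distance}
|q(z)-q(w)|\le\sigma\int_0^1\max(\kappa(z),\eta)^{-\theta}\,d\eta\le(1+r)\,\sigma\,\kappa(z)^{-1/r}.
\end{equation}

Next we choose three points where $L$ is controlled. The set $\{z\in(0,2w):|L(q(z))|\le a\}$ has measure at least $2w-\eps$. This is at least $\delta w$, because either $w=\frac12$ or $w\ge\eps$. The set therefore contains points $y_1<y_2<y_3$ that cut $(0,2w)$ into four intervals of length at least $\delta w/5$. At these points $\delta/10\le\kappa(y_i)\le1$. Since $a\ge\log(e/\delta)$, we deduce that
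\begin{equation}\label{three}
|U(q(y_i))+\theta\log\psi(w)|\le a+2\log(5/\delta)\le Ca,\qquad i=1,2,3.
\end{equation}

Write $x_0=q(y_2)$, $\kappa_0=\kappa(y_2)$, $x=q(y)$ and $\kappa_1=\kappa(y)$. Apply the upper bound in \eqref{window} with $(c,b)=(y_2,\delta w/5)$ and with $(c,b)=(y,y)$, and integrate $q'$. This gives
$$ \min_{i=1,3}|q(y_i)-x_0|\ge\tau:=\frac{\delta\sigma}{80}\,\kappa_0^{-\theta},\qquad\dist(x,\partial I)\ge\frac{y\sigma}{16w}\,\kappa_1^{-\theta}. $$
By \eqref{three} and the convexity of $U$, Lemma \ref{growth} applies with this $\tau$ and $A=Ca$.

It remains to estimate the terms in that lemma. By \eqref{distance}, we have $|x-x_0|\le C\sigma(\kappa_0\kappa_1)^{-1/r}$, and hence
$$ \rho=\frac{|x-x_0|}\tau\le C\delta^{-1}\kappa_0\,\kappa_1^{-1/r}. $$
Put $\Lambda=2\kappa_1w/y$, so that $\Lambda\ge1$. Since $\ell$ is affine and positive on $I$,
$$ \frac{\ell(x_0)}{\ell(x)}\le1+\frac{|x-x_0|}{\dist(x,\partial I)}\le C\Lambda\,\kappa_0^{-1/r}. $$
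As $1\le r\le2d$, this implies $\log_+(\ell(x_0)/\ell(x))\le C\Lambda^{2/r}\kappa_0^{-2}$. Therefore
$$ \rho^d\le C\delta^{-d}(w/y)^{d/r},\qquad\rho^2\log_+\frac{\ell(x_0)}{\ell(x)}\le C\delta^{-2}(w/y)^{2/r}. $$
Lemma \ref{growth} and \eqref{three} now give
$$ U(x)\le-\theta\log\psi(w)+Ca\,\delta^{-d}(w/y)^{d/r}. $$
Finally, $\log h(x)=\theta\log\psi(y)\le\theta\log(2\psi(w))$, and $w/y\le\max(1,\eps/y)$. This proves \eqref{pointwise}.
\end{proof}

\begin{prop}\label{tail}
Let $1\le r\le2d$, and let $\mu$ be a $(-1/r)$-concave probability measure on $\R^n$ with density $f$. Let $\nu$ be a probability measure with density $g=e^{-\Phi}$, where $\Phi$ is a convex polynomial of degree at most $d$. Put $m=m(\mu,\nu)$ and $T=C_0(2/m)^d\log(8/m)$. Then
$$ \mu\big(\log(f/g)>Tu\big)\le8H^2(\mu,\nu)\,u^{-r/d},\qquad u\ge1. $$
\end{prop}

\begin{proof}
Let $V$ and $\Omega$ be as in Lemma \ref{borell}(a). The function $L=\log(f/g)$ is continuous on $\Omega$, and $m>0$. Put $a=\log(8/m)$ and $\delta_0=\mu(|L|<a)$. The integral of $\min(f,g)$ over each of the sets $\{L\ge a\}$ and $\{L\le-a\}$ is at most $e^{-a}$. On both sets we also have $(\sqrt f-\sqrt g)^2\ge f/4$. Thus
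$$ \delta_0\ge3m/4,\qquad1-\delta_0\le4H^2(\mu,\nu). $$
Fix $\delta\in(m/2,\delta_0)$. Then $a\ge\log(e/\delta)$ and $T\ge C_0a\delta^{-d}$. It suffices to prove that $\mu(L>Tu)\le\eta:=2(1-\delta)u^{-r/d}$, and then to let $\delta\uparrow\delta_0$.

Suppose that this fails. For a sufficiently large convex body $K\subset\Omega$, the lower semicontinuous functions
$$ g_1=f\cdot\big(1_{\{|L|<a\}\cap\,\mathrm{int}K}-\delta1_K\big),\qquad g_2=f\cdot\big(1_{\{L>Tu\}\cap\,\mathrm{int}K}-\eta1_K\big) $$
have positive integrals. Let $x_t=(1-t)x_0+tx_1$ and $\ell$ be given by Lemma \ref{local}. Let $I$ be the interior of the interval $\{t\in[0,1]:x_t\in K\}$, and let $X$ have the probability density $h(t)=Z^{-1}f(x_t)\ell(t)^{n-1}$ on $I$. Then
\begin{equation}\label{contra}
\P(|L(x_X)|<a)>\delta,\qquad\P(L(x_X)>Tu)>\eta.
\end{equation}

With $\alpha=N/(r+1)\ge1$, the function $h^{-1/(r+1)}$ is a multiple of $V(x_t)^\alpha\ell(t)^{1-\alpha}$. It is convex, because $(v,l)\mapsto v^\alpha l^{1-\alpha}$ is convex and increases with $v$. Furthermore,
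$$ L(x_t)=\log h(t)+\big(\Phi(x_t)+\log Z\big)-(n-1)\log\ell(t). $$
Lemma \ref{needle} therefore applies, and it contradicts \eqref{contra}.
\end{proof}

\section{Main results and proofs}

We begin with a converse to the log-concave case of Proposition \ref{concave}.

\begin{theorem}\label{realize}
Let $B\in\B$, and let $\mathcal F$ be a countable family of tempered functions. There are isotropic log-concave probability measures $\mu_n,\nu_n$ on $\R^n$ such that, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $B_{\mu_n,\nu_n}\to B$ pointwise;
\item[(ii)] $D_\varphi(\mu_n\|\nu_n)\to D_\varphi[B]$ for every $\varphi\in\mathcal F$;
\item[(iii)] $W_p(\mu_n,\nu_n)\to0$ for every $p\in[1,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\langle\cdot\rangle$ for the average over $[0,2\pi]$. For a bounded $\frac\pi2$-periodic function $\xi$ with $\langle\xi\rangle=0$, define
$$ B_\xi(t)=\exp\big(-\langle(\xi-t)_+\rangle\big). $$

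\emph{Step 1: reduction to $B=B_\xi$ with $\xi$ smooth.} We claim that $\log B$ is the infimum of a sequence of affine functions $\ell_j$ with slopes in $(0,1)$. If $B\equiv0$, take $\ell_j(t)=t/2-j$. Otherwise, let $\ell$ be a supporting line of $\log B$, whose slope lies in $[0,1]$. Since $\log B(t)\le\min(0,t)$, the function $(1-2\eps)\ell(t)+\eps t$ also majorizes $\log B$ for $0<\eps<\frac12$, and its slope lies in $(0,1)$. Taking rational $\eps$ and rational points of support proves the claim.

The functions $\beta_j(t)=\min(0,t,\ell_1(t),\dots,\ell_j(t))$ decrease to $\log B$. By \eqref{repr} and monotone convergence, $D_\varphi[e^{\beta_j}]\to D_\varphi[B]$ for every $\varphi$. Each $\beta_j$ is concave and piecewise affine. It equals $t$ near $-\infty$ and $0$ near $+\infty$. Hence $-\beta_j''$ is a finitely supported probability measure with mean zero, and $e^{\beta_j}=B_\xi$ for a $\frac\pi2$-periodic step function $\xi$ with this distribution.

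Now mollify $\xi$. The resulting functions $B_{\xi'}$ converge uniformly to $B_\xi$, and they all equal $\min(1,e^t)$ for $|t|\ge\|\xi\|_\infty$. So their divergences converge as well. By a diagonal argument, it suffices to treat $B=B_\xi$ with $\xi$ smooth. We may also assume that $n=2k$ is even, since taking the product of both measures with $\gamma_1$ changes none of the quantities involved. Constants below may depend on $\xi$.

\emph{Step 2: construction.} Let $\Delta$ be the unit disc, and let $M\subset\R^2$ be the star body with radial function
$$ R=c_ne^{-\xi/n},\qquad c_n^2=\frac{\langle e^{-2\xi/n}\rangle}{\langle e^{-4\xi/n}\rangle}. $$
Since $\langle\xi\rangle=0$, both $c_n$ and $\langle R^2\rangle$ equal $1+O(n^{-2})$. As $R\to1$ in $C^2$, the body $M$ is convex for large $n$. It is invariant under the rotation by $\frac\pi2$, and $\langle R^4\rangle=\langle R^2\rangle$. Hence the uniform measures on $M$ and on $\Delta$ are both centered with covariance $\frac14\mathrm{Id}$.

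Let $P=\Delta^k$ and $Q=M^k$, and consider the log-concave densities
$$ f(x)=\frac{e^{-\|x\|_P}}{n!\,\vol(P)},\qquad g(x)=\frac{e^{-\|x\|_Q}}{n!\,\vol(Q)}, $$
where $\|\cdot\|_P$ and $\|\cdot\|_Q$ are the norms with unit balls $P$ and $Q$. These are the densities of $\Gamma Y$ and $\Gamma Y'$, where $Y,Y'$ are uniform on $P,Q$, and $\Gamma$ is independent of them with density $v^ne^{-v}/n!$ on $(0,\infty)$. Both vectors have covariance $\sigma_n^2\mathrm{Id}$, with $\sigma_n^2=(n+1)(n+2)/4$. Let $\mu_n,\nu_n$ be the laws of $\Gamma Y/\sigma_n$ and $\Gamma Y'/\sigma_n$. They are isotropic, and their overlap function $B_n$ is that of $f$ and $g$.

\emph{Step 3: proof of (i).} We have $\vol(Q)/\vol(P)=\langle R^2\rangle^k=e^{\eps_n}$ with $\eps_n=O(1/n)$. Put $t'=t-\eps_n$. Then
\begin{align*}
B_n(t)&=\frac1{n!\,\vol(P)}\int_0^\infty e^{-v}\,\vol\big(vP\cap(v+t')_+Q\big)\,dv\\
&=\E\Big[\big\langle\min\big(1,(1+t'/\Gamma)_+R\big)^2\big\rangle^{n/2}\Big].
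\end{align*}
On the event $|\Gamma-n|\le n^{2/3}$, whose probability tends to $1$, the inner average equals $1-\frac2n\big(\langle(\xi-t)_+\rangle+o(1)\big)$. This average never exceeds $1$, so $B_n(t)\to B_\xi(t)$.

\emph{Step 4: proof of (ii).} Since $R=1+O(1/n)$,
$$ |\log(f/g)(x)|\le|\eps_n|+\frac Cn\min(\|x\|_P,\|x\|_Q). $$
We have $\|\Gamma Y\|_P\le\Gamma$ and $\|\Gamma Y'\|_Q\le\Gamma$. For fixed $q$, the quantity $\E[e^{qC\Gamma/n}]=(1-qC/n)^{-n-1}$ stays bounded as $n\to\infty$. Markov's inequality and \eqref{hockey} therefore give, for large $n$,
$$ 0\le\min(1,u)-B_n(\log u)\le C_q\min(u,1/u)^q,\qquad u>0. $$
Now (ii) follows from (i) by dominated convergence in \eqref{repr}.

\emph{Step 5: proof of (iii).} Uniform points of $\Delta$ and $M$ can be written as $\sqrt S\,e^{i\Theta}$ and $\sqrt S\,R(\Theta')e^{i\Theta'}$. Here $S$ is uniform on $[0,1]$ and independent of the angles, $\Theta$ is uniform on $[0,2\pi]$, and $\Theta'$ has density proportional to $R^2=1+O(1/n)$. Under the monotone coupling, $|\Theta-\Theta'|\le C/n$. Using this coupling independently in each of the $k$ planes gives $|Y-Y'|\le C/\sqrt n$. Thus
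$$ W_p(\mu_n,\nu_n)\le\frac{C}{\sqrt n}\,\frac{\E[\Gamma^p]^{1/p}}{\sigma_n}\longrightarrow0.\qedhere $$
\end{proof}

We can now describe the high-dimensional limit. For $s\in[-\infty,0]$, let $\B_s$ be the set of pointwise limits of sequences $B_{\mu_j,\nu_j}$, where $\mu_j,\nu_j$ are $s$-concave probability measures on $\R^{n_j}$ and $n_j\to\infty$.

\begin{theorem}\label{classif}
\leavevmode
\begin{enumerate}
\item[(i)] If $-1\le s\le0$, then $\B_s=\B$.
\item[(ii)] If $s<-1$, then $\B_s$ strictly contains $\B$.
\item[(iii)] The set $\B_{-\infty}$ contains the overlap function of every pair of probability measures.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{realize}, $\B\subset\B_0\subset\B_s$ for all $s\le0$.

(i) It suffices to show that $\B_{-1}\subset\B$. Let $B_j\to B$ be a sequence as in the definition of $\B_{-1}$, and let $N_j=n_j+1$. For $t,t'\in\R$, Proposition \ref{concave} and the AM--GM inequality give
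$$ B_j(t_j)\ge\sqrt{B_j(t)B_j(t')},\qquad t_j=N_j\log\frac{e^{t/N_j}+e^{t'/N_j}}2. $$
We have $t_j\to(t+t')/2$, and the $B_j$ are $1$-Lipschitz. Hence $B$ is log-concave. Conditions \eqref{trivial} pass to the limit.

(ii) Since the classes are nested, we may assume that $0<r<1$. For $0\le b<N$, the function
$$ V_b(x)=|x|+\frac{\big|1-b|x|\big|}N $$
is a positive, convex and increasing function of $|x|$. So the probability measure $\mu_b$ with density proportional to $V_b^{-N}$ is $s$-concave. Under $\mu_b$, the variable $y=1/|x|$ has density proportional to $y^{r-1}(1+|y-b|/N)^{-N}$. By dominated convergence, as $n\to\infty$ this density tends in $L^1$ to
$$ \frac{y^{r-1}e^{-|y-b|}}{J(b)},\qquad\text{where}\quad J(z)=\int_0^\infty y^{r-1}e^{-|y-z|}\,dy. $$

The overlap function of two radial measures equals that of their radial parts. Thus $B_{\mu_0,\mu_b}$ converges to some $B\in\B_s$. For $0<z<b$ and $y>0$,
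$$ \min\big(e^{-y},e^{b-2z-|y-b|}\big)=e^{-z-|y-z|}, $$
and consequently
$$ B\Big(b-2z+\log\frac{J(b)}{J(0)}\Big)=\frac{e^{-z}J(z)}{J(0)}. $$
Since $r<1$, we have $J(z)\to0$ as $z\to\infty$, while $J(z)\ge e^{-1}(z+1)^{r-1}$. A log-concave function that tends to zero decays at least exponentially. So $J$ fails to be log-concave on $(0,b)$ for some $b$, and for this $b$ we have $B\notin\B$.

(iii) By quantizing the likelihood ratio and perturbing slightly, any overlap function is a limit of overlap functions of strictly positive probability vectors $(p_i)_{i\le k}$, $(q_i)_{i\le k}$. It suffices to approximate the latter in each fixed dimension $n$.

Choose $l_1,\dots,l_k>0$ so that both $l_i/p_i$ and $l_i/q_i$ increase with $i$. Put $u_0=0$, $u_i=l_1+\dots+l_i$ and $c_i=(l_i/p_i)^{1/n}$. For $M\ge1$, let $v$ be the continuous function that equals $c_1$ on $[0,1]$ and has slope $c_i$ on $[e^{Mu_{i-1}},e^{Mu_i}]$. It is convex and nondecreasing. The density proportional to $v(|x|)^{-n}$ on the ball of radius $e^{Mu_k}$ therefore defines a convex measure.

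Under this measure, $u=M^{-1}\log|x|$ has density proportional to $(e^{Mu}/v(e^{Mu}))^n$ on $(-\infty,u_k)$. This function is at most $c_1^{-n}\min(1,e^u)$. As $M\to\infty$, it tends to $p_i/l_i$ on $(u_{i-1},u_i)$ and to $0$ on $(-\infty,0)$. Repeat the construction with $q_i$ in place of $p_i$. The overlap function of the two measures then tends to $\sum_i\min(p_i,e^tq_i)$.
\end{proof}

\begin{remark}
We do not have a description of $\B_s$ for $-\infty<s<-1$.
\end{remark}

In terms of distances, these theorems reduce the search for dimension-free inequalities to a problem about one concave function of one variable.

\begin{cor}\label{range}
Let $\varphi_1,\dots,\varphi_k$ be tempered, and let $\mathcal R$ be the closure in $[0,\infty]^k$ of
$$ \big\{(D_{\varphi_1}[B],\dots,D_{\varphi_k}[B]):B\in\B\big\}. $$
Let $\mathcal R_n(s)$ be the set of vectors $(D_{\varphi_i}(\mu\|\nu))_{i\le k}$ over all $s$-concave pairs on $\R^n$.
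\begin{enumerate}
\item[(i)] The closure of $\bigcup_n\mathcal R_n(0)$ is $\mathcal R$. For any $p\in[1,\infty)$ and $\eps>0$, this remains true if only isotropic pairs with $W_p(\mu,\nu)\le\eps$ are allowed.
\item[(ii)] If the divergences are bounded and $-1\le s\le0$, then $\mathcal R_n(s)\to\mathcal R$ in Hausdorff distance as $n\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Proposition \ref{concave} and Theorem \ref{realize}.

For (ii), a bounded divergence $D_\varphi[B]$ is continuous under pointwise convergence of $B$. By the Arzel\`a--Ascoli theorem, every sequence of overlap functions has a pointwise convergent subsequence. Theorem \ref{classif}(i) then shows that all limit points of the sets $\mathcal R_n(s)$, as $n\to\infty$, lie in $\mathcal R$. Conversely, by Theorem \ref{realize}, the distance from each point of the compact set $\mathcal R$ to $\mathcal R_n(s)$ tends to zero.
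\end{proof}

Next we solve the extremal problem at a given total variation distance. Fix $m\in(0,1)$. For $0<\lambda<1$, let $P_\lambda$ be the two-sided exponential law with density
$$ f_\lambda(x)=\lambda(1-\lambda)\min\big(e^{(1-\lambda)x},e^{-\lambda x}\big),\qquad x\in\R, $$
and let $Q_\lambda$ have density $f_\lambda(x-b)$, where $b=\frac{\log(1/m)}{\lambda(1-\lambda)}$. Let $P_0=Q_1$ be uniform on $[0,1]$, and let $Q_0=P_1$ be uniform on $[0,m]$.

\begin{theorem}\label{chernoff}
Let $\mu,\nu$ be log-concave probability measures on $\R^n$ with densities $f,g$, and suppose that $m=m(\mu,\nu)\in(0,1)$. There is $\lambda\in[0,1]$ such that $d_{TV}(P_\lambda,Q_\lambda)=d_{TV}(\mu,\nu)$ and
$$ D_\varphi(\mu\|\nu)\ge D_\varphi(P_\lambda\|Q_\lambda)\qquad\text{for every }\varphi. $$
Moreover,
$$ m\le\inf_{0<p<1}\int f^{1-p}g^p\le m\log\frac em, $$
and both bounds are attained for every $m$.
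\end{theorem}

\begin{proof}
The overlap function of $(P_\lambda,Q_\lambda)$ is $\min(1,e^t,me^{\lambda t})$. This is immediate for $\lambda\in\{0,1\}$. For $0<\lambda<1$ and $z=(1-\lambda)b-t\in[0,b]$, it follows from
$$ \min\big(f_\lambda(x),e^tf_\lambda(x-b)\big)=e^{-\lambda z}f_\lambda(x-z). $$
For the remaining values of $t$, one of the two functions lies below the other.

By Proposition \ref{concave}, $\log B_{\mu,\nu}$ has a supporting line at $0$, with some slope $\lambda\in[0,1]$. Thus $B_{\mu,\nu}(t)\le\min(1,e^t,me^{\lambda t})$, with equality at $t=0$. The first assertion now follows from \eqref{repr}.

In the second assertion, the lower bound is clear. For the upper bound, Fubini's theorem gives
$$ \int f^{1-p}g^p=p(1-p)\int_\R B_{\mu,\nu}(t)e^{-pt}\,dt. $$
If $0<\lambda<1$, take $p=\lambda$. The right side is then at most
$$ \lambda(1-\lambda)\int_\R\min\big(m,e^{-\lambda t},e^{(1-\lambda)t}\big)\,dt=m\log\frac em. $$
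If $\lambda=0$ or $\lambda=1$, the right side is at most $m^{1-p}$ or $m^p$ respectively, so the infimum equals $m$. In particular, $(P_0,Q_0)$ attains the lower bound. The pair $(P_{1/2},Q_{1/2})$ attains the upper bound, since by symmetry and convexity in $p$ its infimum is reached at $p=\frac12$.
\end{proof}

The pair $(P_0,Q_0)$ has infinite relative entropy for every $m<1$. An upper bound on $D$ therefore requires an assumption on the reference measure. The last theorem gives such a bound, and the Gaussian case corresponds to $d=2$.

\begin{theorem}\label{pinsker}
Let $\nu$ be a probability measure on $\R^n$ with density $e^{-\Phi}$, where $\Phi$ is a convex polynomial of degree $d\ge2$. Let $\mu$ be an $s$-concave probability measure on $\R^n$ with $-\frac1d<s\le0$, and let $m=1-\frac12d_{TV}(\mu,\nu)$. Then
$$ D(\mu\|\nu)\le\frac{C_d}{1+ds}\cdot\frac{\log(e/m)}{m^d}\cdot H^2(\mu,\nu), $$
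where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
If $s>-\frac1{2d}$, we may replace $s$ by $-\frac1{2d}$ at the cost of a factor $2$. So assume that $d<r\le2d$. Let $T\ge1$ be as in Proposition \ref{tail}, let $L=\log(f/g)$, and write $H^2=H^2(\mu,\nu)$. We truncate the likelihood ratio, as is usual when comparing $D$ with $H^2$ (see \cite{WS}).

We have $D(\mu\|\nu)=\int g\,\varphi(f/g)$ with $\varphi(z)=z\log z-z+1$. The ratio $\varphi(z)/(\sqrt z-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log z$ at infinity. Hence
$$ \int_{\{f\le e^Tg\}}g\,\varphi(f/g)\le C\,TH^2. $$
For $z\ge1$ we have $\varphi(z)\le z\log z$. By Proposition \ref{tail}, the rest of the integral is therefore at most
$$ \int_{\{L>T\}}L\,d\mu=T\mu(L>T)+T\int_1^\infty\mu(L>Tu)\,du\le8TH^2\,\frac r{r-d}. $$
Since $r/(r-d)=1/(1+ds)$, the result follows.
\end{proof}

\begin{remark}
Each factor in Theorem \ref{pinsker} has the optimal order, already for $n=1$ and $\Phi(x)=x^d+\mathrm{const}$ with $d$ even.

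First, the inequality $H^2\le D$ always holds. The linear rate in $d_{TV}$ is optimal as well: conditioning $\nu$ on a half-line of measure $1-\eps$ gives $d_{TV}=2\eps$ and $D\ge\eps$.

Second, let $\mu$ have density proportional to $(1+x^2)^{-(r+1)/2}$. As $r\downarrow d$, the quantity $m$ stays bounded below and $D$ has order $1/(r-d)$. For $r\le d$ we have $D=\infty$, so the condition $s>-1/d$ is necessary.

Third, let $\mu$ be uniform on $[-\sigma,\sigma]$ with $\sigma\to\infty$. Then $m$ has order $(\log\sigma)^{1/d}/\sigma$. Both $D$ and $m^{-d}\log(e/m)$ have order $\sigma^d$.
\end{remark}

\begin{remark}
Take $\nu=\gamma_n$ and $-\frac12<s\le0$. If $d_{TV}(\mu,\gamma_n)\le1$, then $m\ge\frac12$, and Theorem \ref{pinsker} gives \eqref{intro}. Since $pH^2\le D_p\le D$ for $0<p<1$ (see \cite{EH}), the R\'enyi divergences of these orders are then equivalent to $D$, with constants depending only on $p$ and $s$. Talagrand's inequality $W_2^2\le2D$ from \cite{Tal} also gives $W_2^2\le CH^2/(1+2s)$.

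If $\mu$ is isotropic, then $D(\mu\|\gamma_n)\le\log\|f\|_\infty+\frac n2\log(2\pi e)$. By \cite[Proposition 2.6]{MP}, this is bounded in terms of $n$ and $s$, which covers the case $d_{TV}>1$. Hence
$$ D(\mu\|\gamma_n)\le C(n,s)\,d_{TV}(\mu,\gamma_n) $$
for every isotropic $s$-concave $\mu$ with $s>-\frac12$. This settles the question raised after \cite[Theorem 3.8]{MP}. Product measures show that the constant must depend on $n$ once $d_{TV}$ is allowed to approach $2$.
\end{remark}

\end{document}
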